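\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}

\title{Reusing a short key: stateless entropically secure ciphers for Markov chains with unknown statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic security, introduced by Russell and Wang and developed by Dodis and Smith, protects a message from an unbounded adversary with a key much shorter than the message. Ryabko obtained such a cipher for Markov chains with unknown statistics by compressing the whole message. Its key serves once. We ask how long one key can serve when many messages, possibly single letters, are encrypted separately and neither party keeps any state, so that the statistics cannot be learned.

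We prove that for independent messages of total length $n$ from one unknown chain the optimal key length is $\Theta(\log^2 n)$. Here the chain is stationary, irreducible and aperiodic, and we fix its alphabet, its memory, a lower bound $\gamma\le1/3$ on its nonzero transition probabilities, and the leakage $\epsilon<1/3$. Thus $k$ key bits protect $2^{\Theta(\sqrt k)}$ letters against ciphertext-only attacks. For i.i.d.\ sources the cipher is a letter-by-letter homophonic substitution that does not depend on the source, and a polylogarithmic key covers all such sources on a fixed alphabet. Our keys and ciphertexts grow polynomially in $1/\epsilon$. We also show that if $n$ bits are encrypted separately with at most $\epsilon n$ key bits, then $\Omega(1/\epsilon)$ ciphertext bits per message bit are necessary.
\end{abstract}

\section{Introduction}

Shannon \cite{sh} estimated that a typical cipher with a $k$-bit key is broken after about $k/D$ letters, where $D$ is the redundancy of the source per letter. His remedy, the ideal system, removes the redundancy before encryption, and he pointed out its drawback: the system has to be closely matched to the source. The same is true of homophonic coding \cite{gu,jkm} and frequency-smoothing encryption \cite{lp}, which are built from the probabilities of the messages or from estimates of them.

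Russell and Wang \cite{rw} and Dodis and Smith \cite{ds} gave short-key ciphers a precise unconditional guarantee, called entropic security. For a known source the key length need not depend on the message length \cite{le,r1}, and Li, Tang and Zhang \cite{ltz} showed how to use one key for several messages. For an unknown Markov chain Ryabko \cite{r2} constructed a cipher with a key of $O(\log n+\log(1/\epsilon))$ bits, and in \cite{r3} he extended it to arbitrary families of sources. These two ciphers apply a universal code to the whole text and pay for its redundancy with key bits.

Suppose now that Alice and Bob want to keep one key and use it for message after message, each encrypted on its own. The messages might be records of a database, or readings of several devices that hold the same key. A universal code leaves some redundancy in every message, so the method of \cite{r2,r3} gives a key that grows linearly with the number of messages. A one-letter message cannot be compressed at all. To our knowledge, no sublinear key was known in this setting.

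\begin{definition}
A stateless cipher with key length $k$ consists of a probabilistic map $E$ and a map $D$ such that $D(E(M,K),K)=M$ for every message $M$ and key $K\in\{0,1\}^k$. The key is uniform and independent of the messages. A sequence $\bM=(M_1,\dots,M_T)$ is encrypted as $\bC=(C_1,\dots,C_T)$, where each $C_t=E(M_t,K)$ is a finite word computed with fresh private randomness.
\end{definition}

The adversary Eve knows the source and the lengths of the messages, and she sees $\bC$. We require that all functions of the \emph{whole sequence} $\bM$ be hidden from her. Below $SD$ is the statistical distance, that is, half the $L_1$ distance, and $\log=\log_2$.

\begin{definition}[\cite{rw,ds,r3}]\label{def}
A cipher is $\epsilon$-entropically secure for a distribution of $\bM$ if for every (possibly randomized) adversary $A$ there is a random variable $\hat A$, independent of $\bM$, such that for all functions $f$
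\[
|\Pr\{A(\bC)=f(\bM)\}-\Pr\{\hat A=f(\bM)\}|\le\epsilon .
\]
It is $\epsilon$-indistinguishable for a family of distributions if there is one random variable $\tilde\bC$ with $SD(\bC,\tilde\bC)\le\epsilon$ for every member of the family.
\end{definition}

Let $\Lambda$ be a finite alphabet with $|\Lambda|\ge2$. Denote by $\mathcal M(m,\gamma)$ the class of stationary, irreducible, aperiodic Markov chains over $\Lambda$ with memory $m$ whose nonzero transition probabilities are at least $\gamma$ (see the Appendix).

Our main result is the following. \emph{Fix $\Lambda$, $m$, $0<\gamma\le1/3$ and $0<\epsilon<1/3$. Consider stateless ciphers that are $\epsilon$-entropically secure whenever the messages have total length at most $n$ and are generated independently by one chain from $\mathcal M(m,\gamma)$. The least key length of such a cipher is $\Theta(\log^2n)$.}

The upper bound is Theorem \ref{markov}. For i.i.d.\ sources Theorem \ref{iid} gives more: the cipher works letter by letter, it is indistinguishable, and $\gamma$ can be dropped at the cost of a higher power of $\log n$. The lower bound is Theorem \ref{lower}. It holds for messages of any fixed length, even if the parties share a message counter. In particular, the logarithmic key of \cite{r2} cannot be attained when short messages are encrypted separately.

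The constants in our upper bounds are large, and known-plaintext attacks are outside Definition \ref{def}. The dependence on $1/\epsilon$ is polynomial rather than logarithmic. Theorem \ref{long} shows that for the length of the ciphertext this is unavoidable.

The cipher does not try to remove the redundancy. Each letter receives about $\log n$ homophones with secret random probabilities. Eve can measure the frequencies of the homophones, but they can be grouped into letters in so many ways that nearby sources look alike to her. The true text is then sent among decoy texts, some of which come from nearby sources. Decoys and key-dependent nulls are an old device; see, for example, \cite{ri,ka}. The new point is that random homophones let a bounded number of decoys cover a continuum of sources. The lower bound shows that every secure key must, in effect, store about $\log n$ numbers of about $\log n$ digits each.

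\section{Preliminaries}

\subsection{Random partitions}

Let $V_1,V_2,\dots$ be independent with density $2v$ on $(0,1)$. We call the random probability distribution
\[
W_i=V_1\cdots V_{i-1}(1-V_i),\qquad i=1,2,\dots,
\]
a \emph{row}. To draw from a row, go through $i=1,2,\dots$ and stop at $i$ with probability $1-V_i$.

The \emph{pattern} of a sequence of length $n$ is the partition of $\{1,\dots,n\}$ in which two positions share a block when their entries are equal. For a partition $\pi$ with $|\pi|$ blocks put $c(\pi)=\prod_{B\in\pi}(|B|-1)!$. The Ewens distribution with parameter $\lambda>0$ is
\begin{equation}\label{ewens}
\pi\mapsto\frac{\lambda^{|\pi|}c(\pi)}{\lambda(\lambda+1)\cdots(\lambda+n-1)} .
\end{equation}
The case $\lambda=1$ gives $\sum_\pi c(\pi)=n!$. We use the classical fact that the pattern of $n$ independent draws from one random row has the distribution (\ref{ewens}) with $\lambda=2$ \cite[Chapter 3]{pi}.

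\subsection{Hiding a message among decoys}

The first lemma is the usual reduction to binary functions; compare \cite{ds,le}.

\begin{lemma}\label{crit}
Suppose that there is a random variable $\tilde\bC$ such that
\begin{equation}\label{cov}
|\Ex\,u(\bM)v(\bC)-\Ex\,u(\bM)\,\Ex\,v(\tilde\bC)|\le\epsilon
\end{equation}
for all functions $u,v$ with values in $[-1,1]$. Then the cipher is $\epsilon$-entropically secure and $SD(\bC,\tilde\bC)\le\epsilon$.
\end{lemma}

\begin{proof}
Take $\tilde\bC$ independent of $\bM$ and put $\hat A=A(\tilde\bC)$. Give every word $z$ an independent uniform sign $\chi(z)$, so that $\Ex\chi(z)\chi(z')=\mathbf 1\{z=z'\}$. Apply (\ref{cov}) to $u=\chi\circ f$ and $v=\chi\circ A$, and average over $\chi$ and the coins of $A$. For the second claim take $u=1$.
\end{proof}

\begin{lemma}\label{decoy}
Let $\bM$ and $Y$ be jointly distributed, and let $Y$ have distribution $G$. Let $G',\bar G$ be distributions with $SD(G,G')\le\eta$ and $G'\le N\bar G$ pointwise. Form $\bC=(Y_1,\dots,Y_R)$ by putting $Y$ in a uniformly random place and independent samples of $\bar G$ in the other places. Let $\tilde\bC$ consist of $R$ independent samples $\tilde Y_j$ of $\bar G$. Then the left side of (\ref{cov}) is at most $2\eta+\sqrt{N/R}$.
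\end{lemma}

\begin{proof}
Put $g(y)=\Ex[u(\bM)\mid Y=y]\min\{G(y),G'(y)\}/\bar G(y)$, with $g(y)=0$ if the minimum is zero. Replacing $G$ by $\min\{G,G'\}$ removes mass at most $\eta$. Hence
\[
\Bigl|\Ex\,u(\bM)v(\bC)-\Ex\Bigl[v(\tilde\bC)\frac1R\sum_{j}g(\tilde Y_j)\Bigr]\Bigr|\le\eta,
\qquad |\Ex\,g(\tilde Y_1)-\Ex\,u(\bM)|\le\eta .
\]
Since $|g|\le N$ and $\Ex|g(\tilde Y_1)|\le1$, the variance of $\frac1R\sum_jg(\tilde Y_j)$ is at most $N/R$. The claim follows.
\end{proof}

\section{The cipher}

\subsection{Random homophone tables}

An \emph{ideal table} on an alphabet of $q$ letters assigns an independent row $W^a$ to each letter $a$. To encode $a$, draw $i$ from $W^a$ and output the homophone $(a,i)$. Suppose that $n$ independent letters with distribution $p$ are encoded with one ideal table. Let $G^n_p$ be the distribution of the pattern of the output, averaged over the table. This is the pattern of $n$ draws from the random distribution with atoms $p_aW^a_i$.

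A plain text of length $n$ reveals $p$ with accuracy about $n^{-1/2}$. The next lemma says that the accuracy with which the pattern reveals $p$ does not tend to zero.

\begin{lemma}\label{smooth}
There is an absolute constant $c_1$ with the following property. If $p,p'$ have the same support and $|\ln(p_a/p'_a)|\le\delta$ on it, then $SD(G^n_p,G^n_{p'})\le c_1q\sqrt\delta$ for all $n$.
\end{lemma}

\begin{proof}
For two letters write $G^n_u=G^n_{(u,1-u)}$ and $\Gamma(u,v)=\sup_nSD(G_u^n,G_v^n)$. The supremum is the limit as $n\to\infty$, because a pattern determines its restrictions.

\emph{Step 1: a second moment.} Let $H$ be the distribution (\ref{ewens}) with $\lambda=4$, so that $H(\pi)=6\cdot4^{|\pi|}c(\pi)/(n+3)!$. Write $\pi\le x$ if the word $x\in\{0,1\}^n$ is constant on the blocks of $\pi$, and let $|x|$ be its number of ones. By (\ref{ewens}),
\[
G_u^n(\pi)=2^{|\pi|}c(\pi)\sum_{x:\,\pi\le x}g_u(|x|),\qquad
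g_u(j)=\frac{u^j(1-u)^{n-j}}{(j+1)!\,(n-j+1)!}.
\]
The count that follows is the one behind the transition kernel of the twisted Burnside process \cite{dz}. For words $x,x'$ let $n_{ab}$ be the number of positions with $x_t=a$, $x'_t=b$. Then $\sum_{\pi\le x,x'}c(\pi)=\prod n_{ab}!$. A given array $(n_{ab})$ arises from $n!/\prod n_{ab}!$ pairs of words. There are $1+\min\{j,j',n-j,n-j'\}$ arrays with $|x|=j$, $|x'|=j'$. Therefore
\[
\sum_\pi\frac{G^n_u(\pi)G^n_v(\pi)}{H(\pi)}
=\frac{(n+3)!}{6\,n!}\;\Ex\,\frac{1+\min\{I,I',n-I,n-I'\}}{(I+1)(n-I+1)(I'+1)(n-I'+1)},
\]
where $I,I'$ are independent binomial variables with parameters $(n,u)$ and $(n,v)$. Binomial tails are exponentially small, so for $0<u,v<1$ this tends to
\[
\kappa(u,v)=\frac{\min\{u,v,1-u,1-v\}}{6u(1-u)v(1-v)} .
\]
By the Cauchy--Schwarz inequality, $4\,SD(G^n_u,G^n_v)^2\le\sum_\pi(G^n_u-G^n_v)^2/H$. Hence $4\Gamma(u,v)^2\le\kappa(u,u)+\kappa(v,v)-2\kappa(u,v)$. On the square $[s,3/4]^2$ the function $\kappa$ is Lipschitz with constant $O(s^{-2})$, so
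\begin{equation}\label{two}
\Gamma(s,s')=O\bigl(\sqrt{s'-s}\,/s\bigr),\qquad 0<s\le s'\le3/4 .
\end{equation}

\emph{Step 2: common atoms.} Multiply the two-letter random distributions with parameters $s$ and $s'$ by the same factor, and complete both by the same fixed atoms. The resulting patterns are still within distance $\Gamma(s,s')$. Indeed, we can couple the draws that fall on the common atoms and apply the definition of $\Gamma$ to the remaining positions.

\emph{Step 3: a rare letter.} We show that
\begin{equation}\label{rare}
\Gamma(u,u-\delta u)=O(\sqrt\delta),\qquad 0<u\le1/2,\quad 0<\delta<1 .
\end{equation}
We may assume $\delta\le1/4$ and, by continuity for each $n$, $u<1/2$. The second letter has mass $1-u$ in one case and $1-u+\delta u$ in the other. In both cases remove its atoms $w_1,w_2,\dots$ in order. Put $m_i=1-u-w_1-\dots-w_i$ and stop at the first index $\tau$ with $m_\tau\le u$. The two densities of the removed sequence are
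\[
f=\prod_{i=1}^\tau\frac{2m_i}{m_{i-1}^2},\qquad
f'=\prod_{i=1}^\tau\frac{2(m_i+\delta u)}{(m_{i-1}+\delta u)^2}.
\]
On the support of $f$ we have $f'/f\ge1-2\delta u\sum_{i=0}^{\tau-1}1/m_i$.

The variables $-\ln V_i$ are exponential with rate 2. So in the first case $m_1,m_2,\dots$ form a Poisson process of intensity $2\,dx/x$ on $(0,m_0)$, and
\[
\Ex\sum_{i=0}^{\tau-1}\frac1{m_i}=\frac1{m_0}+\int_u^{m_0}\frac{2\,dx}{x^2}\le\frac2u .
\]
Thus the removed sequences can be coupled to agree except with probability $4\delta$. By lack of memory, in the first case $m_\tau=uV$, where $V$ has density $2v$.

When the removed sequences agree, what remains in each case is a pair of independent rows of total mass $u(1+V)$. The second letter has share $s=V/(1+V)$ in one case and $s'=(V+\delta)/(1+V)\le3/4$ in the other. By Step 2 and (\ref{two}), the conditional distance is $O(\sqrt\delta/V)$. Since $\Ex(1/V)=2$, we obtain (\ref{rare}).

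\emph{Step 4: any alphabet.} By (\ref{rare}), the symmetry $G_u^n=G_{1-u}^n$ and the triangle inequality through $1/2$,
\[
\Gamma(u,v)=O\Bigl(\Bigl|\ln\frac u{1-u}-\ln\frac v{1-v}\Bigr|^{1/2}\Bigr),\qquad 0<u,v<1 .
\]
Pass from $p$ to $p'$ by at most $q-1$ transfers of mass from a letter with a surplus to a letter with a deficit, never overshooting. Each transfer changes the logarithm of the ratio of the two masses by at most $2\delta$. Condition on the rows of the other letters and use Step 2. Each transfer then costs $O(\sqrt\delta)$.
\end{proof}

A key can hold only a finite version of the table. A \emph{$b$-table} is obtained by truncating every $V_i$ to $b$ binary digits and forcing every draw to stop at $i=b$ at the latest. It also contains a uniformly random bijection from the $qb$ homophones to $\{1,\dots,qb\}$, and the encoder outputs the resulting \emph{name} of the homophone.

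A truncated $V_i$ is distributed as the larger of two uniform $b$-digit fractions, so a row takes at most $2b^2$ key bits. Since $\Ex V_i=2/3$, a draw from the $b$-table can be coupled with a draw from the ideal table so that they differ with probability at most
\begin{equation}\label{round}
b2^{-b}+(2/3)^{b-1}\le3(2/3)^b .
\end{equation}

\subsection{Description of the cipher for i.i.d.\ sources}

Let $\mathcal P(\gamma)$ be the set of distributions on $\Lambda$ whose nonzero probabilities are at least $\gamma$. The ciphertext has $R$ tracks. One carries the text, and the others carry decoys.

{\bf Parameters:} the alphabet $\Lambda$ with $q=|\Lambda|$, numbers $\gamma,\epsilon\in(0,1/2]$, and a bound $n\ge2$ on the total number of letters. Put $\eta=\epsilon/10$ and $\delta=(\eta/(c_1q))^2$. Group the distributions $p\in\mathcal P(\gamma)$ by their support and the integers $\lfloor\delta^{-1}\ln(1/p_a)\rfloor$. Let $\Theta$ contain one member of each group, and put
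\begin{equation}\label{par}
N=|\Theta|,\qquad R=\lceil N/\eta^2\rceil,\qquad b=\lceil2\log(6nRq/\eta)\rceil .
\end{equation}

{\bf Key:} a uniform number $J\in\{1,\dots,R\}$ and, for each track $j$, a uniform $\theta_j\in\Theta$ and a $b$-table. All of these are independent.

{\bf Input:} one letter $a\in\Lambda$.

{\bf 1st step:} Put $z_J=a$. For each $j\ne J$ draw a fresh letter $z_j$ from $\theta_j$.

{\bf 2nd step:} Encode each $z_j$ with the table of track $j$, obtaining a name $y_j$.

{\bf Output:} $(y_1,\dots,y_R)$.

Bob decrypts by looking up $y_J$ in the table of track $J$. A longer message is encrypted letter by letter.

The number $J$, the $\theta_j$ and the bijections together form a uniform element of a finite set. We obtain it from key bits by reducing an integer with $\lceil\log(2/\eta)\rceil$ spare digits modulo the size of that set. This changes its distribution by at most $\eta/2$. The key length is then $O(Rqb^2)$.

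\begin{theorem}\label{iid}
Let the cipher be applied to at most $n$ independent letters with a common distribution $p$. It is $\epsilon$-entropically secure and $\epsilon$-indistinguishable in each of the following cases.
\begin{enumerate}
\item[(i)] The distribution $p$ ranges over $\mathcal P(\gamma)$. The key length is at most $\epsilon^{-c}\log^2n$, where $c=c(q,\gamma)$.
\item[(ii)] The distribution $p$ is arbitrary, and the cipher uses $\gamma=\eta/(nq)$. The key length is at most $\epsilon^{-c}\log^{q+2}n$, where $c=c(q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The key lengths follow from (\ref{par}) and $N\le(2+\delta^{-1}\ln(1/\gamma))^q$.

Define an ideal ciphertext $\bC^*$ as follows. Run the cipher with exactly uniform $J,\theta_j$ and with ideal tables, and take the pattern of each track. Give its blocks distinct uniformly random names from $\{1,\dots,qb\}$, or output a failure symbol if there are too many blocks. The uniform bijection of a $b$-table names the blocks in exactly this way. By (\ref{round}), the at most $nR$ draws all agree with the ideal ones except with probability $\eta/2$. Together with the error in generating the key, this gives
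\begin{equation}\label{ideal}
SD\bigl((\bM,\bC),(\bM,\bC^*)\bigr)\le\eta .
\end{equation}

We omit the number of letters from the notation $G_p^n$. In $\bC^*$ the pattern of track $J$ has distribution $G_p$. The other patterns are independent samples of $\bar G=N^{-1}\sum_{\theta\in\Theta}G_\theta$, and $G_\theta\le N\bar G$ for every $\theta\in\Theta$.

In case (i), Lemma \ref{smooth} gives $\theta\in\Theta$ with $SD(G_p,G_\theta)\le\eta$. In case (ii), first condition $p$ on the set of letters of probability at least $\gamma$. This gives a member of $\mathcal P(\gamma)$ and changes the distribution of the text by at most $nq\gamma=\eta$. So in both cases $SD(G_p,G_\theta)\le2\eta$ for some $\theta\in\Theta$.

Let $\tilde\bC$ be the ideal ciphertext with decoys on all tracks. It does not depend on $p$. Apply Lemma \ref{decoy} to the patterns, with $v$ averaged over the names, and then use (\ref{ideal}). The left side of (\ref{cov}) is at most $4\eta+\eta+2\eta<\epsilon$, and Lemma \ref{crit} completes the proof.
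\end{proof}

\subsection{Description of the cipher for Markov chains}

We cut a message into pieces and disclose the states of the chain at the cuts. This makes the pieces independent, and it leaks little because the cuts are sparse and randomly placed.

Fix an integer $L\ge|\Lambda|^{2m}$. For a message $x_1\dots x_\ell$ Alice draws a fresh uniform residue $\omega$ modulo $L$. The \emph{marks} are the positions $t\equiv\omega\pmod L$ with $L\le t\le\ell$. The \emph{header} consists of $\ell$, $\omega$ and the states $x_{t-m+1}\dots x_t$ at the marks. Let $\Omega$ be the list of the headers of all messages. The following lemma is proved in the Appendix.

\begin{lemma}\label{marks}
There is $c_2=c_2(\Lambda,m,\gamma)$ such that, for any number of independent messages from a chain $\mu\in\mathcal M(m,\gamma)$ and any function $u$,
\[
\operatorname{Var}\Ex[u(\bM)\mid\Omega]\le\frac{c_2}{L}\operatorname{Var}u(\bM).
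\]
\end{lemma}

Cutting after each mark gives pieces of length less than $2L$. The \emph{context} of a piece consists of its length, the state at the preceding mark (if there is one), and its final state (if it ends at a mark). The header determines all contexts, and there are at most $S=2L(|\Lambda|^m+1)^2$ possible contexts.

For each context, take the words with the prescribed length and final state. Put two of them in one \emph{class} if they have the same first $m$ letters and the same number of occurrences of every $(m+1)$-letter word. A word shorter than $m$ forms its own class. As in Fitingof's code \cite{fi}, used in \cite{r2}, the words of one class are equiprobable in the given context under every chain of memory $m$. A context has at most
\[
q=|\Lambda|^m(2L)^{|\Lambda|^{m+1}}
\]
classes. Let $p_{\mu,s}$ be the distribution of the class of a piece with context $s$ under $\mu$. If $s$ is impossible under $\mu$, fix this distribution arbitrarily. Let $B$ be the product of the sizes of all classes.

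{\bf Parameters:} $\Lambda$, $m$, $\gamma,\epsilon\in(0,1/2]$ and $n\ge2$. Put $\eta=\epsilon/10$ and $L=\max\{|\Lambda|^{2m},\lceil c_2/\eta^2\rceil\}$, and define $\delta$ by $Sc_1q\sqrt{4L\delta}=\eta$. Choose a finite set $\Theta\subset\mathcal M(m,\gamma)$ by rounding logarithms as before, now for both the stationary and the transition probabilities. Then for every $\mu\in\mathcal M(m,\gamma)$ some $\theta\in\Theta$ has the same zeros as $\mu$ and agrees with it in all these probabilities within a factor $e^\delta$. Define $N,R,b$ by (\ref{par}).

{\bf Key:} $J$ and $\theta_1,\dots,\theta_R$ as before and, for each track and each context, an independent $b$-table on the classes of that context.

{\bf Input:} a message of any length.

{\bf 1st step:} Form the header and cut the message into pieces.

{\bf 2nd step:} For each piece, with context $s$, let $z_J$ be its class. Choose $U_J$ uniformly among the numbers in $\{0,\dots,B-1\}$ that are congruent, modulo the size of $z_J$, to the index of the piece in $z_J$. For $j\ne J$ draw $z_j$ from $p_{\theta_j,s}$ and draw $U_j$ uniformly from $\{0,\dots,B-1\}$.

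{\bf 3rd step:} Encode each $z_j$ with the table of track $j$ and context $s$, obtaining $y_j$.

{\bf Output:} the header and, for each piece, the list $(y_j,U_j)_{j\le R}$.

Bob reads the contexts from the header. He recovers the class of a piece from $y_J$ and its index from $U_J$.

\begin{theorem}\label{markov}
For every $\mu\in\mathcal M(m,\gamma)$, this stateless cipher is $\epsilon$-entropically secure for any sequence of independent messages from $\mu$ of total length at most $n$. Its key length is at most $\epsilon^{-c}\log^2n$, where $c=c(\Lambda,m,\gamma)$.
\end{theorem}

\begin{proof}
The numbers $L,S,q,1/\delta$ are bounded by powers of $1/\epsilon$. Nonzero stationary probabilities are at least a constant $\gamma_0\le\gamma$ (see the Appendix), so $N\le(2+\delta^{-1}\ln(1/\gamma_0))^{2|\Lambda|^{m+1}}$. The key has $O(RSqb^2)$ bits, which gives the stated length.

Define $\bC^*$ as in Theorem \ref{iid}, with one pattern for each track and context. Inequality (\ref{ideal}) holds by the same argument.

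Condition on $\Omega$. By the Markov property the pieces are independent, and each is uniform within its class. Hence the numbers $U_J$ are independent and uniform, and they are independent of the classes. Let $Y$ consist of the patterns and the numbers $U_J$ on track $J$. Its distribution $G_\mu$ is the product of a uniform distribution and the distributions $G^{n_s}_{p_{\mu,s}}$, where $n_s$ is the number of pieces with context $s$. The other tracks are independent samples of $N^{-1}\sum_\theta G_\theta$.

Let $\theta\in\Theta$ approximate $\mu$. The probabilities of a word of length less than $2L$ under $\mu$ and $\theta$, with a given or a stationary initial state, agree within a factor $e^{2L\delta}$. So for every context that occurs, $p_{\mu,s}$ and $p_{\theta,s}$ have the same support and agree within a factor $e^{4L\delta}$. By Lemma \ref{smooth},
\[
SD(G_\mu,G_\theta)\le Sc_1q\sqrt{4L\delta}=\eta .
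\]

Let $\tilde\bC$ consist of $\Omega$ and ideal decoys on all tracks, and put $\tilde v=\Ex[v(\tilde\bC)\mid\Omega]$. Lemma \ref{decoy}, applied for each value of $\Omega$, and (\ref{ideal}) give
\[
\bigl|\Ex\,u(\bM)v(\bC)-\Ex\bigl(\Ex[u(\bM)\mid\Omega]\,\tilde v\bigr)\bigr|\le5\eta .
\]
By Lemma \ref{marks}, replacing $\Ex[u(\bM)\mid\Omega]$ by $\Ex\,u(\bM)$ costs at most $\sqrt{c_2/L}\le\eta$. Thus (\ref{cov}) holds, and Lemma \ref{crit} applies.
\end{proof}

The headers disclose a small random fraction of the letters, and their distribution depends on $\mu$. So, unlike Theorem \ref{iid}, Theorem \ref{markov} does not assert indistinguishability.

Finally, consider the complexity. For fixed $\Lambda,m,\gamma,\epsilon$, everything in either cipher except the tables has constant size. The work per letter is therefore polynomial in $\log n$, and the ciphertext has $O(\log\log n)$ bits per letter.

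\section{Lower bounds}

\subsection{Keys that Eve confuses}

In this section $M_1,\dots,M_T$ are words of length $\ell$ whose letters are independent bits, equal to 1 with probability $p=e^\beta/(1+e^\beta)$. We allow the maps $E$ and $D$ to depend on the number $t$ of the message.

For a key $a$ and a pair $y=(t,c)$ put
\[
Q_{a,\beta}(y)=T^{-1}\Pr\{C_t=c\mid K=a\},\qquad w_a=Q_{a,0}.
\]
These are probability distributions on the set of pairs. Let $x_a(y)\in\{0,\dots,\ell\}$ be the number of ones in the decryption of $c$ at time $t$ under $a$, and let it be 0 if there is no such decryption. Under a fixed key each ciphertext comes from only one message, so
\begin{equation}\label{tilt}
Q_{a,\beta}=w_a\,e^{\beta x_a}/Z_\beta,\qquad Z_\beta=\bigl((1+e^\beta)/2\bigr)^\ell .
\end{equation}

Fix $\beta$, and let Eve draw a key $K'$ from the conditional distribution of $K$ given $\bC$. Then $K'$ is uniform. Put $h^2=\sum_y\bigl(\sqrt{Q_{K,\beta}(y)}-\sqrt{Q_{K',\beta}(y)}\bigr)^2$.

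\begin{lemma}\label{post}
We have $\Ex h^2\le2k/T$. Moreover, choose any sets $B_{a,a'}$ of pairs and put $d=\sum_{y\in B_{K,K'}}\sqrt{Q_{K,\beta}(y)Q_{K',\beta}(y)}$. Then
\[
\frac1T\sum_{t}\Pr\{(t,C_t)\in B_{K,K'}\}\le\frac{\Ex d}{\ln2}+\frac kT .
\]
\end{lemma}

\begin{proof}
Let $P_a$ be the distribution of $\bC$ under the key $a$. It is a product distribution, and
\[
\Pr\{K=a,K'=a',\bC=\mathbf c\}=2^{-k}\frac{P_a(\mathbf c)P_{a'}(\mathbf c)}{\sum_zP_z(\mathbf c)}\le2^{-k}\sqrt{P_a(\mathbf c)P_{a'}(\mathbf c)} .
\]
Let $\nu$ count the $t$ with $(t,C_t)\in B_{K,K'}$. For fixed $a,a'$ the sum $\sum_{\mathbf c}2^\nu\sqrt{P_aP_{a'}}$ is a product of $T$ nonnegative factors whose mean is $1-h^2/2+d$. So it is at most $e^{T(d-h^2/2)}$. Summing over $a,a'$ gives
\[
\Ex\exp(\nu\ln2-Td+Th^2/2)\le2^k .
\]
Both claims follow from Jensen's inequality, the first by taking empty sets.
\end{proof}

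\subsection{The length of the key}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that the following holds for all $\ell\ge1$, $0<\sigma\le1$ and $T\ge T_0(\ell,\sigma)$. Suppose that for every $p\in[1/3,2/3]$, every adversary who guesses the number of ones in each of $M_1,\dots,M_T$ is wrong on an expected fraction at least $\sigma$ of the messages. Then
\[
k\ge c\,\sigma\,\ell^{-2}\log^2T .
\]
In particular, this holds with $\sigma=1/3-\epsilon$ if the cipher is $\epsilon$-entropically secure for all these $p$ and $\epsilon<1/3$.
\end{theorem}

\begin{proof}
The number of ones in a message takes each value with probability at most $2/3$, which gives the last claim.

We may assume $k\le\log^2T$. The constants in $O(\cdot)$ and $o(\cdot)$ below depend only on $\ell$ and $\sigma$. We build a random walk on the keys. Each step picks a new source and moves to a key that Eve confuses with the current one for that source. We then show that the last key remembers many linear combinations of the parameters of these sources.

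\emph{Step 1: the walk.} Put $r=\lfloor\ln T/(100\ell^2)\rfloor$, so that $e^{\ell r}\le T^{0.01/\ell}$. Let $K_0$ be uniform, and independently let $\beta_1,\dots,\beta_r$ be independent and uniform on $[-1/2,1/2]$. The corresponding values of $p$ lie in $[1/3,2/3]$. Draw $K_i$ from the distribution of $K'$ given $K=K_{i-1}$, for the source $\beta_i$. Each $K_{i-1}$ is uniform and independent of $\beta_i$, so Lemma \ref{post} applies to every step.

Write $w_i=w_{K_i}$, $x_i=x_{K_i}$, $Q_i^-=Q_{K_{i-1},\beta_i}$ and $Q_i^+=Q_{K_i,\beta_i}$. Let $h_i$ and $d_i$ be the quantities of Lemma \ref{post} for step $i$, with $B_{a,a'}=\{x_a\ne x_{a'}\}$. Eve may guess by decrypting with $K'$, so $\Ex d_i\ge(\sigma-k/T)\ln2\ge\sigma/2$. Since $d_i\le1$,
\begin{equation}\label{moves}
\Pr\{d_i\ge\sigma/4\}\ge\sigma/4 .
\end{equation}

By Markov's inequality, the event $\mathcal A$ that $h_i\le T^{-0.4}$ for all $i$ has probability $1-o(1)$. On $\mathcal A$ we have $\|Q_i^+-Q_i^-\|_1\le2h_i\le2T^{-0.4}$. By (\ref{tilt}),
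\[
w_i-w_{i-1}e^{\beta_i(x_{i-1}-x_i)}=Z_{\beta_i}e^{-\beta_ix_i}(Q_i^+-Q_i^-).
\]
Put $F_i=\sum_{j\le i}\beta_j(x_{j-1}-x_j)$, and note that $e^{|F_i|}\le e^{\ell r/2}\le T^{0.005}$. Each step multiplies the earlier error by at most $e^{\ell/2}$. So on $\mathcal A$, by induction,
\begin{equation}\label{prod}
\|w_i-w_0e^{F_i}\|_1=O(T^{-0.395}),\qquad i\le r .
\end{equation}

Now draw $N=\lceil T^{0.1}\rceil$ independent points $y_1,\dots,y_N$ from $w_0$. Given $K_0$, they are independent of the rest of the walk. Let $\bar x_i=(x_i(y_1),\dots,x_i(y_N))$, and let $\mathcal L_i$ be the real span of $\bar x_0,\dots,\bar x_i$.

\emph{Step 2: the span keeps growing.} We claim that, uniformly in $i$,
\begin{equation}\label{grow}
\Pr\{d_i\ge\sigma/4,\ \bar x_i\in\mathcal L_{i-1}\}=o(1).
\end{equation}
Fix $i$. For $z\in\{0,\dots,\ell\}^N$ and $j,v\in\{0,\dots,\ell\}$ define numbers and polynomials
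\[
\alpha_{jv}(z)=\frac1N\sum_{s=1}^Ne^{F_{i-1}(y_s)}\mathbf 1\{x_{i-1}(y_s)=j,\ z_s=v\},
\]
\[
g^z_v(\xi)=\sum_{j\ne v}\bigl(\alpha_{jv}(z)\xi^j-\alpha_{vj}(z)\xi^v\bigr).
\]
Put also $\alpha^*_{jv}=w_{i-1}\{x_{i-1}=j,\ x_i=v\}$, and define $g_v^*$ from these numbers in the same way.

Condition on a walk in $\mathcal A$. By (\ref{prod}), $\alpha_{jv}(\bar x_i)$ has mean $\alpha^*_{jv}+O(T^{-0.395})$, and its variance is at most $T^{-0.09}$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{est}
|\alpha_{jv}(\bar x_i)-\alpha^*_{jv}|\le T^{-0.03}\quad\text{for all }j,v .
\end{equation}

Assume $\mathcal A$, (\ref{est}) and $d_i\ge\sigma/4$. By (\ref{tilt}),
\[
g^*_v(e^{\beta_i})=Z_{\beta_i}\bigl(Q_i^-\{x_i=v\}-Q_i^-\{x_{i-1}=v\}\bigr).
\]
Both $Q_i^-\{x_{i-1}=v\}$ and $Q_i^+\{x_i=v\}$ equal the probability that a message has $v$ ones. So the right side is $O(T^{-0.4})$. Next, by the Cauchy--Schwarz inequality,
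\[
d_i^2\le Q_i^-\{x_{i-1}\ne x_i\}=O\Bigl(\sum_{j\ne v}\alpha^*_{jv}\Bigr).
\]
For $j\ne v$ the number $\alpha_{jv}(z)$ is the coefficient of $\xi^j$ in $g_v^z$. Hence, for $z=\bar x_i$ and some $v$,
\begin{equation}\label{root}
g_v^z\text{ has a coefficient at least }c_0,\qquad |g_v^z(e^{\beta_i})|=O(T^{-0.03}),
\end{equation}
where $c_0=c_0(\ell,\sigma)>0$.

Suppose that a polynomial $g$ of degree at most $\ell$ satisfies $|g(e^\beta)|\le\zeta$ on a subset of $[-1/2,1/2]$ of measure $\lambda>0$. This subset contains $\ell+1$ points at mutual distances at least $\lambda/(\ell+1)$. By Lagrange interpolation, all coefficients of $g$ are $O(\zeta\lambda^{-\ell})$.

The space $\mathcal L_{i-1}$ and all the polynomials $g^z_v$ are determined by the sample and the first $i-1$ steps, and $\beta_i$ is independent of these. So, given these data, (\ref{root}) has probability $O(T^{-0.03/\ell})$ for each fixed $z$ and $v$. A vector in $\mathcal L_{i-1}$ is determined by a fixed set of at most $i$ coordinates. Hence $\mathcal L_{i-1}$ contains at most $(\ell+1)^r\le T^{0.01/\ell}$ vectors $z\in\{0,\dots,\ell\}^N$. A union bound proves (\ref{grow}).

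By (\ref{moves}) and (\ref{grow}), the expected number of $i\le r$ with $\bar x_i\notin\mathcal L_{i-1}$ is at least $\sigma r/5$. So with probability at least $\sigma/10$ there are at least $\rho=\lceil\sigma r/10\rceil$ of them. For these $i$ the vectors $\bar x_{i-1}-\bar x_i$ are linearly independent. Thus the $N\times r$ integer matrix $X$ with columns $\bar x_{i-1}-\bar x_i$ has rank at least $\rho$ with probability at least $\sigma/10$.

\emph{Step 3: counting.} Let $\boldsymbol\beta=(\beta_1,\dots,\beta_r)$, so that $F_r(y_s)=(X\boldsymbol\beta)_s$. By (\ref{prod}), Markov's inequality and a union bound, with probability $1-o(1)$ we have $|w_r(y_s)/w_0(y_s)-e^{F_r(y_s)}|\le T^{-0.26}$ for all $s$. Since $e^{F_r}\ge T^{-0.005}$, for large $T$ this implies
\begin{equation}\label{lin}
\Bigl|(X\boldsymbol\beta)_s-\ln\frac{w_{K_r}(y_s)}{w_{K_0}(y_s)}\Bigr|\le\frac12T^{-1/4},\qquad s=1,\dots,N .
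\end{equation}
Hence, with probability at least $\sigma/20$, inequality (\ref{lin}) holds for $\rho$ linearly independent rows of $X$.

Condition on $K_0$ and the sample. The vector $\boldsymbol\beta$ is still uniform on a cube of volume 1. There are $2^k$ possible values of $K_r$, at most $N^\rho$ choices of the rows, and at most $(2\ell+1)^{r\rho}$ choices of their entries. Fix one such choice. The rows have a $\rho\times\rho$ minor that is a nonzero integer. Integrating first over the corresponding $\rho$ coordinates, we see that the vectors $\boldsymbol\beta$ satisfying these $\rho$ inequalities have volume at most $T^{-\rho/4}$. Since $N(2\ell+1)^r\le2T^{0.12}\le T^{1/8}$, we obtain
\[
\sigma/20\le2^kT^{-\rho/8}.
\]
Thus $k\ge(\sigma r/80)\log T-\log(20/\sigma)$, which proves the theorem.
\end{proof}

For $\gamma\le1/3$ the class $\mathcal M(m,\gamma)$ contains the sources of Theorem \ref{lower}, placed on two letters of $\Lambda$. Theorem \ref{markov} and Theorem \ref{lower}, with any fixed $\ell$ and $T=\lfloor n/\ell\rfloor$, therefore give the main result. For $\ell=1$ the lower bound has a plain meaning: if $k=o(\log^2T)$, then for some source Eve reads all but a vanishing expected fraction of the text.

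\subsection{The length of the ciphertext}

\begin{theorem}\label{long}
There is an absolute constant $c>0$ with the following property. Let $\ell=1$, and let the cipher be $\epsilon$-entropically secure for both $p=1/3$ and $p=2/3$. Then for either source the Shannon entropies of the ciphertexts satisfy
\[
\frac1T\sum_tH(C_t\mid K,M_t)\ge\frac{c}{\epsilon+k/T}-1 .
\]
\end{theorem}

\begin{proof}
Put $\zeta=\epsilon+k/T$, and let $p_0,p_1$ be the probabilities of the letters. Choose $t$ uniformly. Let $I\ge0$ be minus the natural logarithm of the probability of the observed $C_t$, given $t$, $K$ and $M_t$. Let $\Phi_x$ be the distribution function of $I$ given $M_t=x$. It does not depend on the source.

Apply Lemma \ref{post} to the sets on which $Q_{a,\beta}$ and $Q_{a',\beta}$ differ by a factor greater than $e^{1/4}$. For these sets $d=O(h^2)$. So, except with probability $O(k/T)$, Eve's statistic
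\[
I'=-\ln\bigl(TQ_{K',\beta}(t,C_t)\bigr)
\]
is within $1/4$ of $I-\ln p_{M_t}$.

For fixed $t$ and an adversary $A$ with values in $\{0,1\}$, apply Definition \ref{def} to the two constant functions and to $f(\bM)=M_t$. This gives
\[
2p_0p_1\bigl|\Pr\{A=1\mid M_t=1\}-\Pr\{A=1\mid M_t=0\}\bigr|
=\Bigl|\Pr\{A=M_t\}-\sum_xp_x\Pr\{A=x\}\Bigr|\le2\epsilon .
\]
Hence the distribution functions of $I'$ given $M_t=0$ and given $M_t=1$ differ by $O(\epsilon)$.

Since $\ln2-1/2>1/6$, the source with $p_0=2/3$ yields $\Phi_0(z)\le\Phi_1(z-1/6)+O(\zeta)$ for all $z$. The other source yields the same inequality with 0 and 1 exchanged. Both functions vanish for $z<0$, so iteration gives $\Phi_x(z)=O(\zeta(1+z))$ for $z\ge0$. Thus $\Ex I\ge(c'/\zeta-1)/2$ for an absolute constant $c'>0$. The average entropy in the theorem equals $\Ex I/\ln2$.
\end{proof}

\section{Appendix}

\subsection{The class $\mathcal M(m,\gamma)$}

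Let $m\ge1$. A stationary process over $\Lambda$ has memory $m$ if the conditional distribution of a letter given the past depends only on the previous $m$ letters. Its \emph{states} are the $m$-letter words of positive probability, and the successive states form an ordinary Markov chain with a transition matrix $P$. The process belongs to $\mathcal M(m,\gamma)$ if $P$ is irreducible and aperiodic and its nonzero entries are at least $\gamma$. In particular, the class contains the i.i.d.\ sources with distributions in $\mathcal P(\gamma)$.

By Wielandt's theorem \cite[Section 8.5]{hj}, such a matrix of order $s$ has a positive power with exponent $(s-1)^2+1$. Put $\tau=|\Lambda|^{2m}$ and $\gamma_0=\gamma^\tau$. Then all entries of $P^t$ for $t\ge\tau$, and all stationary probabilities, are at least $\gamma_0$. For a function $g$ on the states let $\operatorname{osc}g=\max g-\min g$. It follows that
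\begin{equation}\label{mix}
\operatorname{osc}P^tg\le(1-\gamma_0)^{\lfloor t/\tau\rfloor}\operatorname{osc}g=O(\lambda^t)\operatorname{osc}g,\qquad\lambda=(1-\gamma_0)^{1/\tau}<1 .
\end{equation}
Here and below the constants depend only on $\Lambda,m,\gamma$.

\subsection{Proof of Lemma \ref{marks}}

Write the messages one after another, and let $\mathcal F_s$ be the $\sigma$-field generated by the first $s$ letters. Write $u=u(\bM)$ and $\Delta_s=\Ex[u\mid\mathcal F_s]-\Ex[u\mid\mathcal F_{s-1}]$. Then $\operatorname{Var}u=\sum_s\|\Delta_s\|^2$, where $\|\cdot\|$ is the $L_2$ norm.

Fix the residues $\omega$, which are independent of the messages. Let $t_1<t_2<\cdots$ be the marks, and put $t_0=0$. Let $\mathcal G_j$ be generated by the states at the first $j$ marks, and put $g_j=\Ex[u\mid\mathcal G_j]-\Ex[u\mid\mathcal G_{j-1}]$. We have to bound the average of $\sum_j\|g_j\|^2$ over the residues.

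By the Markov property and the independence of the messages, the state at $t_j$ has the same distribution given $\mathcal F_{t_{j-1}}$ as given $\mathcal G_{j-1}$. Hence $\Ex[g_j\mid\mathcal F_{t_{j-1}}]=0$. Since $L\ge\tau$, this distribution gives every state probability at least $\gamma_0$. Let $o_j$ be the oscillation of $g_j$ as a function of the state at $t_j$, with the earlier marked states fixed. Then
\[
o_j^2\le4\,\Ex[g_j^2\mid\mathcal G_{j-1}]/\gamma_0 .
\]

Let $t_{j-1}<s\le t_j$. If $s$ lies in an earlier message than $t_j$, then $\Ex[g_j\mid\mathcal F_s]=0$. Otherwise both $\Ex[g_j\mid\mathcal F_s]$ and $0=\Ex[g_j\mid\mathcal F_{t_{j-1}}]$ are averages of values of the function $P^{t_j-s}g_j$ of the state at $s$. (Near the beginning of a message, define this state by extending the message stationarily to the left.) By (\ref{mix}), $|\Ex[g_j\mid\mathcal F_s]|=O(\lambda^{t_j-s})\,o_j$. Therefore
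\[
\|g_j\|^2=\Ex\,ug_j=\sum_{t_{j-1}<s\le t_j}\Ex\bigl(\Delta_s\,\Ex[g_j\mid\mathcal F_s]\bigr)
\le O(\|g_j\|)\sum_{s\le t_j}\lambda^{t_j-s}\|\Delta_s\| .
\]
By the Cauchy--Schwarz inequality, $\|g_j\|^2=O\bigl(\sum_{s\le t_j}\lambda^{t_j-s}\|\Delta_s\|^2\bigr)$. Every position is a mark with probability at most $1/L$. So the average of $\sum_j\|g_j\|^2$ over the residues is
\[
O\Bigl(\frac1L\sum_s\|\Delta_s\|^2\sum_{t\ge s}\lambda^{t-s}\Bigr)=O\Bigl(\frac{\operatorname{Var}u}{L}\Bigr),
\]
as required. \qed

\end{document}
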